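# Archive: Distributed Stochastic Gradient Descent with Optimal Tolerance to Gradient-dependent Faults

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeno protects distributed Stochastic Gradient Descent (SGD) with a server that checks gradients through loss values. Its analysis treats the correct gradients as unbiased. We ask what happens when the $q$ faulty workers of each round are chosen after the gradients have been computed. Under Zeno's smoothness and variance assumptions, every accuracy $\epsilon$ remains attainable on non-convex problems at a dimension-free cost. For a fixed number of workers and $q\ge2$, the optimal number of rounds is $\Theta(\epsilon^{-2q-2})$. For $q=1$ the same holds up to logarithms. The optimal algorithm searches an archive of old gradients.

## 1. Introduction

Zeno (Xie et al., 2019) is designed to train with as few as one correct worker out of $m$. Its server ranks the incoming vectors with a stochastic zero-order oracle. In its failure model, $m$ independent gradients are generated, $q$ of them are replaced, and the replaced positions may differ between rounds.

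The model does not say whether these positions may depend on the gradients. The analysis assumes that they do not, since it treats the surviving gradients as independent and unbiased. Yet an attacker on the network can read messages before altering them, and a numerical overflow strikes the largest gradients. We therefore ask:

*If the faults may depend on the gradients, how many rounds does a server with trusted loss values need?*

The difficulty appears already for a quadratic. Suppose that a direction of descent shows up only in a fraction $p$ of the batches. Its slope can be $\epsilon$, with gradient variance $V$, when $p=\epsilon^2/(V+\epsilon^2)$. The adversary erases this direction unless more than $q$ workers draw such a batch in the same round. In high dimension, loss values cannot locate it. The server must wait about $p^{-(q+1)}$ rounds.

One might expect to pay this price at each of the $\epsilon^{-2}$ steps of a descent method, or to find subtler attacks that cost even more. We show that the price is paid only a constant number of times. A rare gradient affects the mean only if it is long, and a long gradient of a smooth loss keeps its direction over a long distance. Thus the gradients that are hardest to obtain also stay useful for longest. Our server stores old vectors and uses loss values to choose a combination of them.

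The contributions are:

- An algorithm that reaches any accuracy under gradient-dependent faults, for any $q<m$. Its numbers of rounds and loss evaluations do not depend on the dimension.
- A matching lower bound on the rounds of all such algorithms. For $q\ge2$, the bounds agree in every parameter up to a factor polynomial in $m$.
- The exact exponential cost in $m$ when a fixed fraction of the workers is faulty.
- The optimal exponents under higher noise moments and under mean-square smoothness.

## 2. Related Work

Without trusted information, moving faults cause an error floor. Karimireddy et al. (2021) prove this for permutation-invariant algorithms, and remove the floor by momentum when the faulty set is fixed. Dorfman et al. (2024) allow a sublinear number of changes of that set.

The guarantee stated for Zeno has a non-vanishing term proportional to $V$. Molodtsov et al. (2025) point out that its proof also overlooks the dependence of the update on the validation sample. They give convergent methods for one correct worker, including one that optimizes a trial loss over combinations of the current vectors. They assume that the correct gradients are unbiased.

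Value-dependent replacement is the strong contamination model of robust statistics (Diakonikolas et al., 2016). The closest work on this adversary is by Liu et al. (2023), who build on the semi-verified model of Charikar et al. (2017). Their server computes full gradients on clean data. They find the minimax error of one aggregation, and their training error does not vanish as the rounds increase. We know of no earlier dimension-free guarantee of arbitrary accuracy against this adversary with loss values alone. A server that ignores the workers pays a factor $d$ in evaluations (Nesterov & Spokoiny, 2017; Xia & Yuan, 2026).

Several tools are borrowed. Searching along surrogate gradients appears in Maheswaranathan et al. (2019), and $\ell_1$ structure is used in zero-order estimation by Wang et al. (2018). Our matrix inequality follows Tropp (2012) and Hsu et al. (2012). Our lower bound adapts the chains of Carmon et al. (2020) and their Bernoulli masking by Arjevani et al. (2023). The main new step is Lemma 6, which shows that the censored past contains a descent direction for the present.

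## 3. Model

We minimize $F(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$ over $x\in\mathbb R^d$. Here $z$ is the batch that one worker draws in one round. Each $f(\cdot;z)$ is continuously differentiable, and $\nabla F=\mathbb E\nabla f$.

**Definition 1 (Failure Model).** In a round, the server broadcasts a point $x$. Each worker $i\in[m]$ draws a fresh $z_i\sim\mathcal D$ and computes $\nabla f(x;z_i)$. The adversary then replaces at most $q$ of these vectors by arbitrary ones, where $1\le q<m$. It knows the problem, the whole past and $z_1,\dots,z_m$. It cannot predict future random draws.

Between rounds the server may draw its own batches. One *evaluation* returns the real number $f(x;z)$ for a point $x$ of its choice and one of these batches.

**Definition 2 (Round Complexity).** An algorithm *succeeds* if it outputs $x$ with $\|\nabla F(x)\|\le\epsilon$ with probability at least $2/3$, for every adversary and every problem satisfying Section 5.1. Let $R^*$ be the least $R$ for which there is a finite $K$ such that, in every dimension, some algorithm succeeds with $R$ rounds and $K$ evaluations.

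| Notation | Description |
|---|---|
| $m,\ q$ | Numbers of workers and of faults per round |
| $R,\ K$ | Numbers of rounds and of evaluations |
| $\Phi(u)$ | $\Pr[\mathrm{Bin}(m,u)>q]$ |
| $\mathcal D(A)$ | Probability of a set $A$ of batches |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_{L^s}$ | Euclidean norm, and its $L^s$ norm over the randomness |

## 4. Methodology

The server does not try to identify the faulty workers. It treats every received vector as a proposed direction.

**Definition 3 (Candidate Updates).** The *archive* $\mathcal A$ consists of the unit vectors $v/\|v\|$, for all nonzero $v$ received in the last $W$ rounds. The candidate updates are
$$\mathcal U=\Big\{u=\sum_{\hat v\in\mathcal A}c_{\hat v}\hat v\ :\ \|u\|\le1,\ \sum_{\hat v}|c_{\hat v}|\le B\Big\}.$$

The archive is large, so all candidates are scored from one set of random probes.

**Definition 4 (Probed Score).** Draw independent $z_i\sim\mathcal D$ and $\xi_i\sim\mathcal N(0,I_d)$ for $i\in[n_e]$. The score of $u$ at $x$ is $\langle\tilde g,u\rangle$, where
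$$\tilde g=\frac1{n_e}\sum_{i=1}^{n_e}\frac{f(x+\mu\xi_i;z_i)-f(x;z_i)}{\mu}\,\xi_i .$$

**Algorithm 1: Archive**

*Server*

1. Broadcast $x^0$ for $W$ rounds.
2. For $t=0,\dots,T-1$:
   - Broadcast $x^t$ for $N$ rounds and update the archive.
   - Draw fresh probes at $x^t$. Let $u^t\in\mathcal U$ maximize the score.
   - Let $\hat f$ be the average loss on $n_e$ fresh batches. Set $x^{t+1}=x^t-\gamma u^t$ if this lowers $\hat f$, and $x^{t+1}=x^t$ otherwise.
3. Output a uniformly random one of $x^0,\dots,x^{T-1}$.

*Worker*

In each round, return the gradient of a fresh batch at the broadcast point.

The acceptance test is Zeno's descendant score without the penalty. The parameters are given in Appendix A.2.

## 5. Theoretical Guarantees

### 5.1 Assumptions

Fix $r\in[2,\infty]$ and $s\in[2,\infty)$.

**Assumption 1 (Smoothness).** For all $x,y$, we have $\|\nabla f(x;z)-\nabla f(y;z)\|_{L^r}\le L\|x-y\|$. Also $F(x^0)-\inf F\le\Delta$.

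**Assumption 2 (Bounded Noise).** For all $x$, we have $\|\nabla f(x;z)-\nabla F(x)\|_{L^s}\le\sigma$, where $\sigma>0$.

Zeno's setting is $r=\infty$ and $s=2$, with $V=\sigma^2$. The case $r=2$ is mean-square smoothness. We do not need Zeno's additional bound on $\mathbb E\|\nabla f\|^2$.

Throughout, $\epsilon^2\le L\Delta$. The positive constants $c,C$ depend only on $s$.

### 5.2 Convergence Guarantees

For $Z\sim\mathrm{Bernoulli}(u)$, let $\nu(u)=\|Z/u-1\|_{L^s}$. Define $p\in(0,1)$ and $Q$ by
$$\nu(p)=\frac{\sigma}{\epsilon},\qquad Q=1+p^{1-1/r}\,\frac{L\Delta}{\epsilon^2}.$$
Thus $p$ is the smallest fraction of batches that can carry a slope of $\epsilon$. For $s=2$ it equals $\epsilon^2/(V+\epsilon^2)$. All proofs are in the appendix.

**Theorem 1.** *Let $q\ge2$, or let $q=1$ and $2/s+1/r>1$. In every dimension, Algorithm 1 succeeds with*
$$R\le Cm^{14}\,\frac{Q}{\Phi(p)},\qquad K=\tilde O\!\left(\frac{L\Delta}{\epsilon^2}\Big(1+\frac\sigma\epsilon\Big)^4\right).$$
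*Here $\tilde O$ hides a polynomial in $m$ and $\log(2/p)$. If $q=1$ and $2/s+1/r=1$, the same holds with an extra factor $\log^7(2/p)$ in $R$.*

**Theorem 2.** *Let $q\ge1$. If an algorithm succeeds with $R$ rounds and $K$ evaluations in some dimension $d\ge Cm^4Q\,\big(K+\log(Q(R+2))\big)$, then*
$$R\ge\frac{c}{m^2}\,\frac{Q}{\Phi(p)} .$$

So $R^*$ is the waiting time $1/\Phi(p)$ for one rare direction, multiplied by $Q$, up to powers of $m$. In Zeno's setting $Q\le1+L\Delta/V$, however small $\epsilon$ is.

**Corollary 1.** *Fix $m>q\ge2$. For $r=\infty$, $s=2$ and $\epsilon^2\le V$,*
$$R^*=\Theta\!\left(\Big(1+\frac{L\Delta}{V}\Big)\Big(\frac V{\epsilon^2}\Big)^{q+1}\right).$$
*For $q=1$ this holds up to a polylogarithmic factor. For $q\ge2$ and general $r,s$, as $\epsilon\to0$ with the other parameters fixed,*
$$R^*=\Theta\big(\epsilon^{-2-(q+1/r)s/(s-1)}\big).$$

Under bounded variance, the exponent is $2q+2$ when every sample loss is smooth and $2q+3$ under mean-square smoothness. Lighter tails do not remove the growth in $q$: for $r=\infty$, the exponent tends to $q+2$ as $s\to\infty$.

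Next we let the number of workers grow.

**Corollary 2.** *Let $s=2$ and $q=\lfloor\alpha m\rfloor$, with $\alpha\in(0,1)$ and all other parameters fixed. If $\epsilon^2\ge\frac{\alpha}{1-\alpha}V$, then $R^*$ is at most polynomial in $m$. Otherwise*
$$\lim_{m\to\infty}\frac{\log R^*}{m}=\alpha\log\frac\alpha p+(1-\alpha)\log\frac{1-\alpha}{1-p}>0 .$$

Below this accuracy threshold, adding workers at the same faulty fraction makes training exponentially slower.

**Remark 1.** The growth of the exponent comes from the timing of the faults. Suppose that the faulty set is chosen before the batches are drawn. Then inequality (2) below holds with $\varphi(u)=u$, and the same proof gives $\tilde O\big(L\Delta\epsilon^{-2}(1+\sigma/\epsilon)^2\big)$ rounds for every $q<m$.

### 5.3 Implementation Details: Time Complexity

The server stores at most $mW$ vectors and solves one second-order cone program per step. The number of evaluations has exponent $6$ for every $q$. In Zeno's setting with fixed $m$ and $q\ge3$, the number of evaluations per round therefore tends to zero with $\epsilon$. Zeno uses $m+1$ per round.

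## 6. Discussion

The attack behind Theorem 2 is mild. It replaces unusual gradients by the usual one, and on average it touches at most a fraction $2p$ of the messages.

The lower bound concerns Zeno's protocol, in which each message comes from one fresh batch. Batches of $n$ samples divide $V$ by $n$. In the range of Corollary 1, doubling $n$ then divides the bound on the rounds by at least $2^q$. For $q\ge2$, larger batches therefore reduce even the bound on the workers' total computation.

The results are worst-case and assume exact loss values. We do not claim that the evaluation count, the memory or the powers of $m$ are optimal. For $q=1$, a logarithmic gap remains in Zeno's setting, and we give no matching bounds when $2/s+1/r<1$.

## 7. Conclusion

Trusted loss values remove the error floor even when the adversary chooses which gradients survive. Under Zeno's assumptions, each additional faulty worker multiplies the optimal number of rounds by order $V/\epsilon^2$. Whether a server with a small archive can attain this rate is open.

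# Appendix

## A. Proofs

### A.1 Preliminaries

Write $\vartheta=1+1/m$ and
$$\varphi(u)=\frac{\mathbb E(\mathrm{Bin}(m,u)-q)_+}{m-q}.$$

**Lemma 1 (Two-point Noise).** *The map $\nu$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$. If $\frac{1-u}{u}\ge\vartheta\frac{1-u'}{u'}$, then $\nu(u)\ge\vartheta^{1/(2s)}\nu(u')$. Moreover,*
$$\frac{\sigma}{2\epsilon}\le p^{1/s-1}\le1+\frac\sigma\epsilon .$$

*Proof.* With $o=(1-u)/u$, we have $\nu^s=(o+o^s)/(1+o)$. Hence
$$\frac{d\log\nu^s}{d\log o}=\frac1{1+o}+\frac{(s-1)o^{s-1}}{1+o^{s-1}}\ge\frac12 ,$$
which gives the first two claims. The last follows from the triangle inequality, since $\|Z/p\|_{L^s}=p^{1/s-1}\ge1$. ∎

**Lemma 2 (Binomial Tails).** *The function $\varphi$ is convex, and $\Phi(u)/m\le\varphi(u)\le u$ and $u\varphi'(u)\le m\varphi(u)$. For $0<u\le u'\le1$ and $k=\min(q+1,3)$,*
$$m^{-3}(u'/u)^k\le\Phi(u')/\Phi(u)\le(u'/u)^m .$$

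*Proof.* The derivative $\varphi'(u)=\frac m{m-q}\Pr[\mathrm{Bin}(m-1,u)\ge q]$ is nondecreasing. Since $\varphi(0)=0$ and $\varphi(1)=1$, we get $\varphi(u)\le u$. The bound $\varphi\ge\Phi/m$ is immediate.

Both $\varphi(u)/u^m$ and $\Phi(u)/u^m$ are polynomials in $1/u-1$ with nonnegative coefficients, so both are nonincreasing. This gives $u\varphi'\le m\varphi$ and the upper bound on the ratio.

For the lower bound, let $G(u)=\Pr[\mathrm{Bin}(m-k,u)>q-k]$, which is nondecreasing. Requiring the first $k$ trials to succeed gives $\Phi(u)\ge u^kG(u)$. A union bound over $k$-subsets gives $\Phi(u)\le\binom mk u^kG(u)$. ∎

**Lemma 3 (Matrix Lower Tail).** *Let $Y_1,\dots,Y_n$ be adapted random matrices with $0\preceq Y_l\preceq I$. Let $\bar Y_l$ be the conditional mean of $Y_l$ given the past, and let $S=\sum_l(\bar Y_l/2-Y_l)$. For $\lambda\ge2$,*
$$\Pr[\lambda_{\max}(S)\ge\lambda]\le e^{-\lambda}\,\mathbb E\sum_l\operatorname{tr}Y_l .$$

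*Proof.* We use a consequence of Lieb's concavity theorem (Tropp, 2012). For a fixed symmetric $M$ and a bounded random symmetric $X$,
$$\mathbb E\operatorname{tr}e^{M+X}\le\operatorname{tr}\exp(M+\log\mathbb Ee^X).$$
Given the past, $\log\mathbb Ee^{-Y_l}\preceq\mathbb Ee^{-Y_l}-I\preceq-\bar Y_l/2$. The trace exponential is monotone, so its values at the partial sums of $S$ form a supermartingale. Thus $\mathbb E\operatorname{tr}e^S\le\operatorname{tr}I$, and
$$\mathbb E\operatorname{tr}(e^S-S-I)\le-\mathbb E\operatorname{tr}S=\tfrac12\mathbb E\sum_l\operatorname{tr}Y_l .$$
The function $e^y-y-1$ is nonnegative, and is at least $e^\lambda/2$ for $y\ge\lambda\ge2$. Apply Markov's inequality. ∎

Let $\beta(y)=\max_{\hat v\in\mathcal A}|\langle\hat v,y\rangle|$, with $\beta=0$ if the archive is empty.

**Lemma 4 (Score Error).** *For a fixed archive, a fixed $x$ and $g=\nabla F(x)$,*
$$\mathbb E\,\beta(\tilde g-g)\le C(\sigma+\|g\|)\sqrt{\log(2mW)/n_e}+L\mu(d+4)^{3/2}.$$

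*Proof.* Let $v_i=\nabla f(x;z_i)$. Replacing each difference quotient by $\langle v_i,\xi_i\rangle$ changes $\tilde g$ by at most $L\mu\,\mathbb E\|\xi_1\|^3\le L\mu(d+4)^{3/2}$ in expected norm.

Let $\zeta_i$ be the coordinate of $\xi_i$ along $v_i$ (along any fixed direction if $v_i=0$), and let $\xi_i^\perp$ be the remainder. Then
$$\langle v_i,\xi_i\rangle\xi_i=\zeta_i^2v_i+\zeta_i\|v_i\|\xi_i^\perp .$$
The average of the first terms has mean $g$ and mean squared error at most $3(\sigma^2+\|g\|^2)/n_e$. Given all $(v_i,\zeta_i)$, the average of the second terms is a centered Gaussian vector with covariance at most $\rho^2I$, where $\rho^2=n_e^{-2}\sum_i\zeta_i^2\|v_i\|^2$. Its expected $\beta$-value is at most $\rho\sqrt{2\log(2mW)}$. Finally, $\mathbb E\rho^2\le(\sigma^2+\|g\|^2)/n_e$. ∎

### A.2 Convergence guarantees

Set $\delta=1/(4s(m+2)^2)$ and $p_j=2^jp/\vartheta^2$. Let $J$ be the largest $j$ with $\vartheta p_j<1$. For $0\le j\le J$, define
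$$\omega_j=\frac1{2(j+1)^2},\qquad a_j=\frac{\delta\omega_j}{2p_j},\qquad M_j=\sigma\Big(\frac{2m}{p_j}\Big)^{1/s},$$
$$\kappa_j=\frac{32\sqrt m\;2^{j(1-1/s)}}{\delta\omega_j},\qquad W_j=\left\lceil\frac{8(s+5)\kappa_j^2\log\kappa_j}{\varphi(p_j)}\right\rceil .$$
Scale $j$ handles sets of batches of probability about $p_j$, using the last $W_j$ rounds. Note that $\sum_j\omega_j\le1$. Lemma 1 gives $p_jM_j/\epsilon\le2\sqrt{2m}\,2^{j(1-1/s)}$, and hence
$$\kappa_j\ge1+\frac{4(1+M_j/\epsilon)}{a_j}.\tag{1}$$

The parameters of Algorithm 1 are
$$W=\max_jW_j,\qquad N=\Big\lceil\max_j\frac{4p_jW_j}{\omega_j}\Big(\frac{2m}{p_j}\Big)^{1/r}\Big\rceil,\qquad B^2=\max_j\frac{160m\kappa_j^2}{p_j\omega_j},$$
$$\gamma=\frac{\delta\epsilon}{2L},\qquad T=\Big\lceil\frac{80L\Delta}{\delta^2\epsilon^2}\Big\rceil,\qquad \mu=\frac{\delta\epsilon}{160BL(d+4)^{3/2}},$$
and $n_e=\lceil C(B/\delta)^2(1+\sigma/\epsilon)^2\log(2mW)\rceil$ with $C$ large.

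We first show that a slope of $\epsilon$ must be visible at some scale.

**Lemma 5 (Visible Scale).** *Let $\Gamma\ge\epsilon$. Let $X$ be a real random variable with $\mathbb EX\ge(1-\delta)\Gamma$ and $\|X-\mathbb EX\|_{L^s}\le\sigma$. Then $\Pr[X\ge a_j\Gamma]\ge\vartheta p_j$ for some $j\le J$.*

*Proof.* Realize $X$ as a nonincreasing function of a uniform variable $U\in(0,1)$. If the claim fails, then $X<a_j\Gamma$ whenever $U\ge\vartheta p_j$. Put $u=\vartheta p_0=p/\vartheta$. Splitting $(u,1)$ dyadically gives
$$\mathbb E[X;U>u]\le\sum_j\vartheta p_ja_j\Gamma\le\delta\Gamma .$$
Since $1-u\ge1/(m+1)$,
$$\lambda:=\mathbb EX-\mathbb E[X\mid U>u]\ge(1-(m+2)\delta)\epsilon .$$
With $Z=\mathbf 1\{U\le u\}$, we have $\mathbb E[X-\mathbb EX\mid Z]=\lambda(Z/u-1)$. Jensen's inequality and Lemma 1 give
$$\sigma\ge\lambda\nu(u)\ge(1-(m+2)\delta)\,\vartheta^{1/(2s)}\sigma .$$
With $y=1/(2s(m+2))$, the right side is at least $(1-y/2)(1+y)\sigma>\sigma$. This is a contradiction. ∎

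**Lemma 6 (The Archive Contains a Descent Direction).** *Fix a step $t$, and let $g=\nabla F(x^t)$. With probability at least $19/20$, either $\|g\|\le\epsilon$ or the candidate set of that step satisfies $\max_{u\in\mathcal U}\langle g,u\rangle\ge\delta\|g\|$.*

*Proof.* Let $v_l(z)$ and $g_l$ be the batch gradient and the true gradient at the point broadcast in round $l$. Let $v(z)=\nabla f(x^t;z)$.

**Step 1: a surviving batch.** For the analysis only, take $m-q$ untouched workers in round $l$ and choose one of them uniformly. Call its batch $\bar z_l$. Given the past, the law of $\bar z_l$ is at most $m\mathcal D$, so it has a density $\pi_l$ with respect to $\mathcal D$. At most $q$ of the batches that fall in a set $A$ are excluded. Therefore
$$\int_A\pi_l\,d\mathcal D\ge\varphi(\mathcal D(A))\quad\text{for every measurable }A.\tag{2}$$

Fix $j$ and put $\tau=\varphi'(p_j)$. Suppose that $\mathcal D(A)\ge p_j$, and let $b=\mathcal D(A\cap\{\pi_l<\tau\})$. By (2) and convexity,
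$$\int_A\min(\pi_l,\tau)\,d\mathcal D\ge\varphi(b)+\tau(p_j-b)\ge\varphi(p_j).\tag{3}$$
So capping the density at $\tau$ preserves the bound $\varphi(p_j)$.

**Step 2: a good event.** Let $l$ range over the last $W_j$ rounds before the update in step $t$. If $a_j\ge4$, put
$$E_l=\{z:\|v_l(z)-g_l\|\ge a_j\epsilon/4\}.$$
Otherwise let $E_l$ contain all batches. In both cases $E_l$ is determined before round $l$, and $\mathcal D(E_l)\le\kappa_j^sp_j$. In the first case this follows from Markov's inequality and (1). In the second, $1/p_j=2a_j/(\delta\omega_j)\le\kappa_j$.

If $\bar z_l\in E_l$ and $v_l(\bar z_l)\ne0$, *mark* round $l$ with probability $\min(1,\tau/\pi_l(\bar z_l))$. In a marked round let $Y_l=\hat v_l\hat v_l^\top$, where $\hat v_l\in\mathcal A$ is the normalization of $v_l(\bar z_l)$. In other rounds let $Y_l=0$. Put
$$\lambda_j=\frac{W_j\varphi(p_j)}{4\kappa_j^2}\ge2(s+5)\log\kappa_j .$$
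Since $\tau\le m\varphi(p_j)/p_j$, the expected number of marks is at most
$$W_j\tau\min(1,\kappa_j^sp_j)\le4m\kappa_j^2\lambda_j\min(1/p_j,\kappa_j^s).$$

Consider the two conditions
$$\sum_l(\bar Y_l/2-Y_l)\prec\lambda_jI,\qquad\#\text{marks}\le B^2\lambda_j .\tag{4}$$
By Lemma 3 and $m\le\kappa_j$, the first fails with probability at most
$$4\kappa_j^{s+3}\lambda_je^{-\lambda_j}\le4\kappa_j^{s+3}e^{-\lambda_j/2}\le4\kappa_j^{-2}\le\omega_j/40 .$$
By Markov's inequality, the second fails with probability at most $\omega_j/40$. So (4) holds for all $j$ with probability at least $19/20$.

Fix such an outcome with $\|g\|>\epsilon$. The rest of the proof is deterministic, so the vectors and sets chosen below may depend on the entire history.

**Step 3: every direction close to $g$ has been seen.** Let $w$ be a unit vector with $\langle w,g\rangle\ge(1-\delta)\|g\|$. We claim that $\beta(w)>1/B$.

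By Lemma 5, there is a $j$ for which
$$A=\{z:\langle w,v(z)\rangle\ge a_j\|g\|\}$$
has $\mathcal D(A)\ge\vartheta p_j$. Each point broadcast in the last $W_j$ rounds is within $\gamma W_j/N$ of $x^t$, and
$$\frac{L\gamma W_j}N\le\frac{a_j\epsilon}4\Big(\frac{p_j}{2m}\Big)^{1/r}.$$
In particular $\|g_l-g\|\le a_j\epsilon/4$. Define
$$A_l=A\cap\{\|v_l-v\|\le a_j\epsilon/4\}\cap\{\|v_l-g_l\|\le M_j\}.$$
By Assumptions 1 and 2 and Markov's inequality, each intersection removes probability at most $p_j/(2m)$. Hence $\mathcal D(A_l)\ge p_j$.

For $z\in A_l$,
$$\langle w,v_l(z)\rangle\ge\tfrac34a_j\|g\|,\qquad\|v_l(z)\|\le\|g\|+\tfrac14a_j\epsilon+M_j .$$
By (1), the cosine between $w$ and $v_l(z)$ is at least $1/\kappa_j$. Also $A_l\subseteq E_l$, because for $a_j\ge4$,
$$\|v_l(z)-g_l\|\ge\tfrac34a_j\|g\|-\|g\|-\tfrac14a_j\epsilon\ge\tfrac14a_j\epsilon .$$

The conditional mean of $Y_l$ is the matrix
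$$\bar Y_l=\int_{E_l\cap\{v_l\neq0\}}\min(\pi_l,\tau)\,\frac{v_lv_l^\top}{\|v_l\|^2}\,d\mathcal D .$$
Restricting this integral to $A_l$ and using (3) gives $w^\top\bar Y_lw\ge\varphi(p_j)/\kappa_j^2$. By (4),
$$\sum_{l\text{ marked}}\langle w,\hat v_l\rangle^2>2\lambda_j-\lambda_j=\lambda_j .$$
The sum has at most $B^2\lambda_j$ terms, so one of them exceeds $1/B^2$. This proves the claim.

**Step 4: duality.** The set $\mathcal U$ is the intersection of the unit ball with a compact convex set that contains $0$ and has support function $B\beta$. Hence
$$\max_{u\in\mathcal U}\langle g,u\rangle=\inf_y\big\{\|g-y\|+B\beta(y)\big\}.$$
Suppose that some $y$ makes the expression in braces smaller than $\delta\|g\|$. Then $w=y/\|y\|$ satisfies $\langle w,g\rangle\ge\sqrt{1-\delta^2}\,\|g\|$ and $\beta(w)\le\delta/((1-\delta)B)\le1/B$. This contradicts Step 3. ∎

**Proof of Theorem 1.**

*Correctness.* Fix $t$ and let $g=\nabla F(x^t)$. If $\|g\|>\epsilon$, Lemma 4 and the choice of $n_e$ and $\mu$ bound the conditional mean of $\beta(\tilde g-g)$ by $\delta\|g\|/(80B)$. So $2B\beta(\tilde g-g)\le\delta\|g\|/2$, except with conditional probability at most $1/20$. Also
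$$\langle g,u^t\rangle\ge\max_{u\in\mathcal U}\langle g,u\rangle-2B\beta(\tilde g-g).$$
Combine this with Lemma 6. With probability at least $\Pr[\|g\|>\epsilon]-1/10$,
$$D:=F(x^t)-F(x^t-\gamma u^t)\ge\frac{\gamma\delta\epsilon}2-\frac{L\gamma^2}2=\frac{\gamma\delta\epsilon}4 .$$

Let $\hat D$ be the same difference for $\hat f$. Integrating Assumption 2 along the segment gives $\mathbb E|\hat D-D|\le\gamma\sigma/\sqrt{n_e}\le\gamma\delta\epsilon/40$. The actual decrease is $D\,\mathbf 1\{\hat D>0\}\ge D_+-|\hat D-D|$. Therefore
$$\mathbb E[F(x^t)-F(x^{t+1})]\ge\frac{\gamma\delta\epsilon}4\Big(\Pr[\|g\|>\epsilon]-\frac15\Big).$$
Summing over $t$, the output fails with probability at most $1/5+4\Delta/(T\gamma\delta\epsilon)\le3/10$.

*Rounds.* Let $k=\min(q+1,3)$. Lemma 2 gives
$$\varphi(p_j)\ge\frac{2^{jk}\Phi(p_0)}{m^4}\ge\frac{2^{jk}\Phi(p)}{e^2m^4}.$$
Also $\kappa_j^2\log\kappa_j\le Cm^{11/2}(j+1)^52^{j(2-2/s)}$. The arguments of all ceilings are at least $1$, using $\varphi(p_j)\le p_j$ for $N$. Hence
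$$W\le\frac{Cm^{10}}{\Phi(p)}\max_j\,(j+1)^52^{j(2-2/s-k)},$$
$$N\le\frac{Cm^{10}p^{1-1/r}}{\Phi(p)}\max_j\,(j+1)^72^{j(3-2/s-1/r-k)} .$$

The first maximum is at most $C$, since $k\ge2$. So is the second when $q\ge2$. When $q=1$ and $2/s+1/r>1$, the second is bounded in terms of $r$ and $s$; in this one case the constant in Theorem 1 also depends on $r$. When $q=1$ and $2/s+1/r=1$, it equals $(J+1)^7\le C\log^7(2/p)$. Since $R=W+NT$ and $T\le Cm^4L\Delta/\epsilon^2$, the bound on $R$ follows.

*Evaluations.* From $2^J\le2/p$ and Lemma 1,
$$2^{j(2-2/s)}/p_j\le8p^{2/s-2}\le8(1+\sigma/\epsilon)^2 .$$
Thus $B^2=\tilde O((1+\sigma/\epsilon)^2)$. Since $\Phi(p)\ge p^m$, we have $\log(2mW)=\tilde O(1)$. The total is $K=4n_eT$. ∎

### A.3 Lower bound

In this section $\delta\in(0,1/24]$ is a new parameter. Take unit vectors $\theta_1,\dots,\theta_H\in\mathbb R^{d_0}$. For $x=(x_1,\dots,x_H)\in(\mathbb R^{d_0})^H$, put
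$$y_j=\frac{x_j}{\sqrt{1+\|x_j\|^2}},\qquad b_j=\langle\theta_j,y_j\rangle .$$
Choose two $C^2$ functions on $\mathbb R$:

- $\Psi$ is nondecreasing, equals $0$ below $\delta/2$ and $1$ above $\delta$, and has $|\Psi''|\le C\delta^{-2}$.
- $h(b)=-b$ for $|b|\le\delta^2$, with $|h|\le2\delta^2$, $|h'|\le1$ and $|h''|\le C\delta^{-2}$.

Since $\Psi\ge0$, Taylor's formula gives $(\Psi')^2\le C\delta^{-2}\Psi$. Let $\psi_0=1$, $\psi_j=\Psi(b_j)$ and $\chi_j=\psi_{j-1}\prod_{i\ge j}(1-\psi_i)$. Define
$$F_0=\sum_{j=1}^H\Big[2\sqrt{1+\|x_j\|^2}-2-\psi_{j-1}(1+b_j)\Big],\qquad F_1=\sum_{j=1}^H\chi_jh(b_j).$$
The gradient bounds in the next lemma are both close to $1$. This is what makes the exponent in Corollary 2 exact.

**Lemma 7 (Hard Chain).**

(a) *$F_0(0)-\inf F_0\le2H$ and $\|\nabla F_1\|\le1+C\delta$. Both Hessians have operator norm at most $C\delta^{-2}$.*

(b) *If $b_H<\delta$, then $\|\nabla F_0\|^2\ge1-6\delta$.*

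(c) *Consider the open set where $|b_i|<\delta^2$ for all $i\ge t$. There, $F_0$ and $F_1$ are given by formulas in $x,b_1,\dots,b_t$, and $F_0-F_1$ by a formula in $x,b_1,\dots,b_{t-1}$.*

*Proof.* (a) We have $F_0(0)=-1$ and $F_0\ge-2H$. The maps $x_j\mapsto b_j$ act on separate blocks, with gradient norm at most $1$ and Hessian norm at most $C$. The radial terms have bounded Hessians. So it suffices to bound the derivatives in $b$. For $F_0$, the first partial derivatives are $O(\delta^{-1})$, and the Hessian is tridiagonal with entries $O(\delta^{-2})$.

For $F_1$, toss independent coins $0,\dots,H$ with head probabilities $\psi_i$. Then $\chi_j$ is the probability that the last head is coin $j-1$. For $i<l$, put
$$P_i=\prod_{k>i}(1-\psi_k),\qquad P_{il}=\prod_{k>i,\,k\ne l}(1-\psi_k).$$
Considering the last head and the last two heads gives
$$\sum_j\chi_j\le1,\qquad\sum_i\psi_iP_i\le1,\qquad\sum_{i<l}\psi_i\psi_lP_{il}\le1 .\tag{5}$$
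The function $F_1$ is affine in each $\psi_i$, and coin $i$ matters only if all later coins are tails. Thus
$$|\partial_{\psi_i}F_1|\le4\delta^2P_i,\qquad|\partial_{\psi_i}\partial_{\psi_l}F_1|\le4\delta^2P_{il}.$$
Also, $\partial_{\psi_i}\chi_j$ equals $P_i$ if $j=i+1$, equals $-\psi_{j-1}P_{j-1,i}$ if $j\le i$, and is zero otherwise.

The gradient in $b$ is the sum of the vectors $(\chi_ih'(b_i))_i$ and $(\Psi'(b_i)\partial_{\psi_i}F_1)_i$. By (5) and $(\Psi')^2\le C\delta^{-2}\Psi$, their norms are at most $1$ and $C\delta$.

The Hessian in $b$ is the sum of the following matrices, whose norms are bounded by the same two facts:

- a diagonal matrix with entries $O(\delta^{-2})$;
- the matrix $(\Psi'(b_i)\Psi'(b_l)\partial_{\psi_i}\partial_{\psi_l}F_1)_{i\ne l}$, of Frobenius norm $O(1)$;
- the matrix $(\Psi'(b_i)h'(b_j)\partial_{\psi_i}\chi_j)_{i,j}$ and its transpose, each of Frobenius norm $O(\delta^{-1})$.

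(b) Let $j$ be the first index with $b_j<\delta$, so that $\psi_{j-1}=1$. Drop the subscript $j$. Since $\Psi'\ge0$ and all $1+b_i\ge0$, the gradient in this block is $2y-\lambda(\theta-by)$ for some $\lambda\ge\sqrt{1-\|y\|^2}$. Its squared norm is
$$4\|y\|^2-4\lambda b(1-\|y\|^2)+\lambda^2\|\theta-by\|^2 ,$$
and $\|\theta-by\|^2\ge1-2b^2$. If $b\le0$, the squared norm is at least
$$4\|y\|^2+(1-\|y\|^2)(1-2\|y\|^2)\ge1 .$$
If $0<b<\delta$, it is at least
$$4\|y\|^2-2\delta(1+\lambda^2)+\lambda^2(1-2\delta)\ge1-6\delta .$$

(c) On this set $\psi_i=0$ for $i\ge t$. Thus $\chi_t=\psi_{t-1}$, and $\chi_j=0$ for $j>t$. In each of $F_0$ and $F_1$, the only term involving $b_t,\dots,b_H$ is $-\psi_{t-1}b_t$. ∎

**Proof of Theorem 2.**

*The instance.* Take $x^0=0$ and $\delta=c/m$ with $c$ small. Put $\epsilon'=\epsilon/(1-6\delta)$, and define $p'$ by $\frac{1-p}{p}=\vartheta\frac{1-p'}{p'}$. Then $p\le p'\le\vartheta p$, so $\Phi(p')\le e\Phi(p)$. Let $z\sim\mathrm{Bernoulli}(p')$ and
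$$f(x;z)=\epsilon'\ell\,\big[F_0+(z/p'-1)F_1\big](x/\ell),\qquad\ell=\frac{C\epsilon\,p^{1/r-1}}{\delta^2L}.$$
Take $H=\lfloor c\delta^2(Q-1)\rfloor$ and $d_0=\lfloor d/H\rfloor$, ignoring any remaining coordinates.

Lemma 7(a) gives Assumption 1, because $\|1+z/p'\|_{L^r}\le2p^{1/r-1}$ and $2H\epsilon'\ell\le\Delta$. By Lemma 1, the noise has $L^s$ norm at most
$$\epsilon'(1+C\delta)\nu(p')\le\frac{1+C\delta}{1-6\delta}\,\vartheta^{-1/(2s)}\sigma\le\sigma .$$
Below, $b_i$ is evaluated at $x/\ell$. By Lemma 7(b), $\|\nabla F(x)\|>\epsilon$ whenever $|b_H|<\delta^2$.

If the formula gives $H=0$, set $H=1$ and $d_0=d$, and use instead
$$f(x;z)=\frac L2\|x\|^2-\frac{\epsilon'z}{p'}\langle\theta_1,x\rangle,\qquad b_1=\langle\theta_1,x/\|x\|\rangle,$$
with $b_1=0$ at the origin. Its initial gap is $\epsilon'^2/(2L)\le\Delta$, and both assumptions hold. If $|b_1|<\delta^2$, then $\|\nabla F\|\ge\epsilon'\sqrt{1-b_1^2}>\epsilon$. Its values depend on $\theta_1$ only through $b_1$, and $f(\cdot;0)$ does not depend on $\theta_1$.

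In either case $cQ/m^2\le H\le Q$. Draw the $\theta_i$ independently and uniformly from the sphere.

*The adversary.* Call a round *lucky* if more than $q$ workers draw $z=1$. In a lucky round the adversary does nothing. In any other round it replaces every $\nabla f(x;1)$ by $\nabla f(x;0)$. Each round is lucky with probability $\Phi(p')$, independently of the $\theta_i$.

*A simulation.* After $t-1<H$ lucky rounds, a simulator knows $\theta_1,\dots,\theta_{t-1}$. At each evaluation it also reads $b_t$ at the queried point. At the next lucky round it reads all of $\theta_t$. It answers all queries by the formulas of Lemma 7(c), or exactly for the quadratic. This information suffices, because an unlucky round returns only $\nabla f(x;0)$. After $H$ lucky rounds it answers exactly.

Call an evaluated, broadcast or output point *exceptional* if $|b_i|\ge\delta^2$ for some $i$ such that $\theta_i$ has not yet been read in full. The real and simulated runs agree until the first exceptional point has been chosen.

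Fix $i$ and one position in the sequence of at most $K+R+1$ points of the simulated run. Condition on all randomness except $\theta_i$. Before $\theta_i$ is read in full, the run depends on it only through at most $K$ adaptive linear measurements. Count $b_i$ at the chosen point as one more measurement. Orthonormalize the directions and pad them to $K+1$. By rotation invariance, the results have the law of the first $K+1$ coordinates of $\theta_i$, and their norm is at least $|b_i|$.

By Lévy's concentration inequality, this norm exceeds $\sqrt{(K+1)/d_0}+\delta^2/4$ with probability at most $2e^{-cd_0\delta^4}$. The assumption on $d$ gives $\sqrt{(K+1)/d_0}\le\delta^2/2$. It also bounds the probability of any exceptional point by
$$2H(K+R+1)e^{-cd_0\delta^4}\le1/10 .$$

If no point is exceptional and fewer than $H$ rounds are lucky, the output has $|b_H|<\delta^2$ and fails. By Markov's inequality, the success probability averaged over the $\theta_i$ is at most
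$$\frac1{10}+\frac{R\,\Phi(p')}{H}.$$
For this to reach $2/3$, we need $R\ge H/(2\Phi(p'))\ge cQ/(m^2\Phi(p))$. ∎

**Proof of Corollaries 1 and 2.** Theorems 1 and 2 apply to $R^*$, since the dimension is unrestricted in Definition 2.

For fixed $m$, we have $p^{q+1}\le\Phi(p)\le2^mp^{q+1}$. By Lemma 1, $p=\Theta((\epsilon/\sigma)^{s/(s-1)})$ when $\epsilon\le\sigma$. Since $(1-1/r)s/(s-1)\le2$, we also have $Q=\Theta(p^{1-1/r}\epsilon^{-2})$ as $\epsilon\to0$. Substitution gives Corollary 1.

For $s=2$, the condition $\epsilon^2\ge\alpha V/(1-\alpha)$ is equivalent to $p\ge\alpha$. In that case $\Phi(p)$ stays bounded away from zero as $m\to\infty$. If $p<\alpha$, Cramér's theorem shows that $-\frac1m\log\Phi(p)$ tends to the stated limit. Factors polynomial in $m$ do not affect this limit, which proves Corollary 2. ∎
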